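# LOCAL MAXIMA OF THE LIKELIHOOD ON DETERMINANTAL VARIETIES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $U=(u_{ij})$ be an $m\times n$ table of positive counts, and let $2\le r<\min(m,n)$. Fitting a matrix of rank at most $r$ to $U$ means maximizing

$$L(P)=\prod_{i,j}p_{ij}^{u_{ij}}$$

over all $m\times n$ probability matrices $P$ of rank at most $r$. We write $\mu(r,m,n)$ for the largest number of strict local maxima that $L$ can have as $U$ varies. This number is at most the maximum likelihood degree (ML degree), which counts all complex critical points. We ask how far that bound can be improved.

We show that for $m\le n\le 2m$ and $r=o(m)$, the number $\mu(r,m,n)$ is at least the ML degree raised to the power $1/3-o(1)$. For square tables we obtain

$$n^{(2/3-o(1))n}\le\mu(2,n,n)\le(11n)^{2n}\qquad\text{and}\qquad \mu(\lfloor n/2\rfloor,n,n)=2^{\Theta(n^2)}.$$

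For fixed $r<m$, we show that $\mu(r,m,n)=\Omega\big(n^{(r-1)(m-r)}\big)$. The local maxima that we construct have nonnegative rank $r$, so they are also local maxima in the latent class model with $r$ classes. Throughout, $k=r-1$.

## 2. Maximum Likelihood Degree

A subscript $+$ denotes summation over an index. A *critical point* is a complex matrix $P$ of rank $r$, with nonzero entries and $p_{++}=1$, such that

$$\Lambda P^T=0\quad\text{and}\quad\Lambda^TP=0,\qquad\text{where }\Lambda_{ij}=u_{ij}/p_{ij}-u_{++}. \tag{1}$$

These equations say that the gradient of $\log L$ is normal to the model; see [5, §2]. For $U$ outside a proper algebraic subset, the number of critical points is finite and constant [6]. We call such $U$ *generic* and denote the constant by $\operatorname{MLdeg}(r,m,n)$.

Merberg [7] computed the upper bounds 59 and 123 for $(r,m,n)=(2,3,5)$ and $(2,3,6)$. Hauenstein, Rodriguez and Sturmfels [5] found the exact values, 58 and 122, along with several others. Rodriguez and Wang [8] proved that $\operatorname{MLdeg}(2,3,n)=2^{n+1}-6$ and gave a recursion for rank two.

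We need an estimate that is uniform in all three parameters. Like the bounds in [5, §2], it comes from Bézout's theorem. We apply that theorem in the coordinates that [11] and [7] use for rank two.

**Proposition 1.** *If $m\le n$, then $\operatorname{MLdeg}(r,m,n)\le(11m/k)^{k(m+n)}$.*

*Proof.* Take $U$ generic and positive, and rescale it so that $u_{++}=1$. By the diagonal entries of (1), a critical point $P$ has the same margins as $U$. The matrix $P-P\mathbf 1\mathbf 1^TP$ has zero margins. It has rank $k$, since its kernel contains both $\ker P$ and $\mathbf 1\notin\ker P$. Hence

$$p_{ij}=u_{i+}u_{+j}(1+x_i\cdot y_j),\qquad \sum_iu_{i+}x_i=0,\qquad\sum_ju_{+j}y_j=0, \tag{2}$$

where the $x_i,y_j\in\mathbb C^k$ are the rows of matrices $X,Y$ of rank $k$. Choose a $k\times m$ matrix $C$ such that $CX$ is invertible at every critical point. Requiring $CX=I$ makes $(X,Y)$ unique. This condition and the two linear conditions in (2) define an affine space $\mathbb A$ of dimension $D\le k(m+n)$.

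For $(X,Y)\in\mathbb A$ with both matrices of rank $k$, put $\lambda_{ij}=u_{ij}/(1+x_i\cdot y_j)$. Then (1) reads $\sum_j\lambda_{ij}(1,y_j)=(u_{i+},0)$ and $\sum_i\lambda_{ij}(1,x_i)=(u_{+j},0)$. This is equivalent to the system

$$\lambda_{ij}(1+x_i\cdot y_j)=u_{ij},\qquad\sum_j\lambda_{ij}y_j=0,\qquad\sum_i\lambda_{ij}x_i=0, \tag{3}$$

because (3) implies $\lambda_{i+}=u_{i+}$ and $\lambda_{+j}=u_{+j}$. Having rank $k$ is an open condition, so the critical points give distinct isolated solutions of (3) in $\mathbb C^{mn}\times\mathbb A$.

The first $mn$ equations have bidegree at most $(1,2)$ and define a smooth variety of dimension $D$. Replace the remaining equations by $D$ generic linear combinations of them, which have bidegree at most $(1,1)$. Isolated solutions remain isolated [9, Ch. 13]. By the bihomogeneous Bézout theorem [9, Ch. 8], their number is at most the coefficient of $s^{mn}t^D$ in $(s+2t)^{mn}(s+t)^D$. With $K=k(m+n)$, this coefficient is at most

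$$2^D\binom{mn+D}{D}\le2^K\binom{mn+K}{K}\le\big(2e(1+m/k)\big)^K\le(11m/k)^K.\qquad\square$$

## 3. Constructing Tables with Many Local Maxima

Hoşten, Khetan and Sturmfels [6, Example 10] gave a $3\times3$ table with three local maxima in rank two. Multiple local maxima also occur for the table of the 100 Swiss Francs problem [2]. Zhu, Jiang and Gao [11] solved that problem by showing that a maximizer of the form (2) is determined by the signs of the $x_i$ and $y_j$. Merberg [7] extended their argument to a range of $4\times4$ tables with constant diagonal and constant off-diagonal entries.

An $n\times n$ matrix of rank two has at most $9^n$ such sign patterns. We know of no earlier superexponential lower bound on the number of local maxima in any fixed rank. The next theorem gives one, so for general tables the signs cannot determine the local maxima.

**Theorem 1.** *Let $N\ge1$ and $g,h\ge0$ be integers such that*

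$$m\ge k(N+3)+2g+h\qquad\text{and}\qquad n\ge k(N+3)+g+2h.$$

*Then some $m\times n$ table of positive integers has at least $N^{k(g+h)}$ strict local maxima of nonnegative rank $r$.*

Some sample values follow.

| $(r,m,n)$ | $(N,g,h)$ | lower bound on $\mu$ |
|---|---|---|
| $(2,100,100)$ | $(22,25,25)$ | $22^{50}>10^{67}$ |
| $(3,100,100)$ | $(14,22,22)$ | $14^{88}>10^{100}$ |
| $(11,100,100)$ | $(4,10,10)$ | $4^{200}>10^{120}$ |

**Corollary 1.**

(1) *If $m\le n\le2m$ and $m/r\to\infty$, then*

$$\left(\tfrac13-o(1)\right)k(m+n)\log\frac mk\;\le\;\log\mu(r,m,n)\;\le\;\log\operatorname{MLdeg}(r,m,n)\;\le\;(1+o(1))\,k(m+n)\log\frac mk.$$

(2) *Fix $0<\alpha<1$. If $m$ is sufficiently large, $m\le n\le m/\alpha$ and $2\le r\le(1-\alpha)m$, then $\log\mu(r,m,n)$ and $\log\operatorname{MLdeg}(r,m,n)$ are both $\Theta(rm\log(m/r))$, with constants depending only on $\alpha$.*

We start from a table of rank $r$, which the model fits exactly, and border it with rows and columns of small weight. Degenerations of this kind have been used to count complex critical points in [4], and under the name of soft limits in [1]. Our border splits into groups of three rows and columns. The groups do not interact in the limit, and each has $N^k$ local maxima. The count is superexponential because all the groups share the original table, so that $N$ can grow while each group keeps the same size.

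We first need a notion of local maximum that survives limits. Let $F$ be a continuous function from a locally compact metric space to $[-\infty,\infty)$. A *peak* of $F$ is a compact set $K$ with $\max_KF>\max_{\partial K}F$, where $\max_\emptyset F=-\infty$. We say that $F$ *has $M$ peaks* if it has $M$ pairwise disjoint ones. Every peak contains a local maximum, and $M$ strict local maxima give $M$ peaks.

**Lemma 1.** *All functions below are assumed continuous.*

(1) *If $F$ has $M$ peaks and $F'$ has $M'$ peaks, then $F(x)+F'(y)$ has $MM'$ peaks.*

(2) *A peak of $F$ is a peak of $F+H$ whenever $|H|$ is sufficiently small on it.*

(3) *Let $F_0(x)$, $F_1(x,y)$ and $F_2(x,y)$ be real-valued. If $x_0$ is a strict local maximum of $F_0$ and $F_1(x_0,\cdot)$ has $M$ peaks, then $F_0+\varepsilon F_1+\varepsilon^2F_2$ has $M$ peaks for small $\varepsilon>0$.*

(4) *If $F$ has $M$ peaks and the set $\{H>-\infty\}$ is dense, then $F+\varepsilon H$ has $M$ peaks inside that set for small $\varepsilon>0$.*

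*Proof.* Part (1) follows from $\partial(K\times K')=(\partial K\times K')\cup(K\times\partial K')$, and (2) is immediate.

For (3), let $K$ be a peak of $F_1(x_0,\cdot)$ with maximizer $y_0$. Choose $c>0$ and a compact neighborhood $B$ of $x_0$ such that $x_0$ is the only maximizer of $F_0$ on $B$, and $F_1\le F_1(x_0,y_0)-c$ on $B\times\partial K$. The value at $(x_0,y_0)$ exceeds the values on $B\times\partial K$ by at least $c\varepsilon-O(\varepsilon^2)$. It exceeds those on $\partial B\times K$ by a positive constant minus $O(\varepsilon)$. So $B\times K$ is a peak.

For (4), let $K$ be a peak of $F$. By density, we can choose $x_0\in K$ and $c\in\mathbb R$ with $H(x_0)>-\infty$ and $F(x_0)>c>\max_{\partial K}F$. Since $H$ is bounded above on $K$, the last two inequalities also hold for $F+\varepsilon H$ when $\varepsilon$ is small. Then $K\cap\{F+\varepsilon H\ge c\}$ is the required peak. $\square$

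For a nonnegative real table $U$ and a positive matrix $P$, define

$$\ell_U(P)=\sum_{i,j}(u_{ij}\log p_{ij}-p_{ij}).$$

If $p_{++}=1$, then $\ell_U(\rho P)=\log L(P)+u_{++}\log\rho-\rho$. For positive $U$, a strict local maximum of $L$ has $L>0$ and hence positive entries. Multiplication by $u_{++}$ therefore identifies the strict local maxima of $L$ with those of $\ell_U$ on the positive matrices of rank at most $r$.

In the manifold of real $m\times n$ matrices of rank $r$, let $\mathcal O$ be the interior of the set of positive matrices of nonnegative rank $r$. Let $\nu(r,m,n)$ be the supremum, over nonnegative real $U$, of the number of peaks of $\ell_U$ on $\mathcal O$. By the next lemma, it suffices to prove our lower bounds for $\nu$.

**Lemma 2.** *We have $\nu\le\mu\le\operatorname{MLdeg}$. Moreover, for some table $U$ of positive integers, $\ell_U$ has $\nu$ strict local maxima in $\mathcal O$.*

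*Proof.* Suppose that $\ell_U$ has $M$ peaks on the positive matrices of rank at most $r$. By Lemma 1(2), they remain peaks after we replace $U$ by a nearby table that is positive, rational, generic and of rank greater than $r$.

Every local maximum $P$ of $\ell_U$ now has rank $r$. Otherwise each entry of $P$ could be varied on its own, which would force $P=U$. So $P/u_{++}$ is a critical point. It follows that $M\le\operatorname{MLdeg}$, and that the local maxima are finite in number and hence strict. Each peak contains one of them. Clearing the denominators of $U$ only rescales these maxima. $\square$

**Lemma 3.** *Let $a_1,\dots,a_{m_0}$ and $b_1,\dots,b_{n_0}$ be two lists of nonzero nonnegative vectors, each spanning $\mathbb R^r$. Let $\bar a$ and $\bar b$ be linear combinations of the respective lists with all coefficients positive. For $1\le i\le m_1$ and $1\le j\le n_1$, choose nonnegative weights $s_{ij},v_{il},w_{lj}$ with $s_{i+}+v_{i+}>0$ and $s_{+j}+w_{+j}>0$. Suppose that*

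$$\Phi(x,y)=\sum_{i,j}s_{ij}\log(x_i\cdot y_j)+\sum_{i,l}v_{il}\log(x_i\cdot b_l)+\sum_{l,j}w_{lj}\log(a_l\cdot y_j)$$

*has $M$ peaks on the product of the open simplices $\{x_i\in\mathbb R^r_{>0}:x_i\cdot\bar b=1\}$ and $\{y_j\in\mathbb R^r_{>0}:\bar a\cdot y_j=1\}$. Then $\nu(r,m_0+m_1,n_0+n_1)\ge M$.*

We call the $a_l$ *old rows*, the $b_l$ *old columns*, the $x_i$ *new rows* and the $y_j$ *new columns*.

*Proof.* Rescaling the old rows and columns changes $\Phi$ by a constant, so assume that $\bar a=\sum a_l$ and $\bar b=\sum b_l$. For arbitrary positive vectors $x_i,y_j$, put

$$G(x,y)=\Phi(x,y)-\sum_{i,l}x_i\cdot b_l-\sum_{l,j}a_l\cdot y_j.$$

Write $x_i=\rho_i\hat x_i$ and $y_j=\rho'_j\hat y_j$, with $\hat x_i,\hat y_j$ in the simplices. Then $G$ is $\Phi(\hat x,\hat y)$ plus one term $c\log\rho-\rho$, with $c>0$, for each scale factor $\rho$. By Lemma 1(1), $G$ has $M$ peaks. By Lemma 1(2), it keeps them when we perturb the $a_l$ and $b_l$ to positive vectors that still span $\mathbb R^r$.

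Let $A$ and $B$ have these vectors as rows, and put $Q_0=AB^T$. The matrices $Q$ of rank $r$ near $Q_0$ have positive factorizations $Q=A_QB_Q^T$ that depend continuously on $Q$ and equal $(A,B)$ at $Q_0$. For fixed $\varepsilon>0$, a matrix of rank $r$ with upper left block $Q$ can be written uniquely as

$$P=\begin{pmatrix}A_Q\\ \varepsilon X\end{pmatrix}\begin{pmatrix}B_Q\\ \varepsilon Y\end{pmatrix}^{T}.$$

So the triples $(Q,X,Y)$ with $X,Y$ positive are coordinates on an open subset of $\mathcal O$. Take

$$U=\begin{pmatrix}Q_0&\varepsilon(w_{lj})\\ \varepsilon(v_{il})&\varepsilon(s_{ij})\end{pmatrix}.$$

Up to a constant depending on $\varepsilon$,

$$\ell_U(P)=\ell_{Q_0}(Q)+\varepsilon\,G_Q(x,y)-\varepsilon^2\sum_{i,j}x_i\cdot y_j,$$

where $G_Q$ is $G$ formed with the rows of $A_Q$ and $B_Q$. The function $\ell_{Q_0}$ has a strict maximum at $Q_0$, so Lemma 1(3) applies. $\square$

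The next lemma supplies the oscillation. Its proof uses the classical error formula for multipoint Padé approximation of a Markov function (see [3]), which we rederive for the semicircle law.

**Lemma 4.** *For every $N\ge1$ and every neighborhood of $(5/2,1/2)$, there are $t_1,\dots,t_N\in(-2,2)$ and $v_1,\dots,v_N>0$ such that*

$$F(x,z)=\frac{z^2}2-xz+\log z+\sum_{l=1}^Nv_l\log(x-t_l)$$

*has $N$ strict local maxima in that neighborhood.*

*Proof.* Let $d\sigma=\frac1{2\pi}\sqrt{4-t^2}\,dt$ on $[-2,2]$. For $x>2$, the function

$$S(x)=\int\frac{d\sigma(t)}{x-t}=\frac{x-\sqrt{x^2-4}}2$$

takes values in $(0,1)$ and satisfies $S+1/S=x$. Also $S(5/2)=1/2$. For any choice of the $t_l$ and $v_l$, the function $F(x,\cdot)$ is strictly concave on $(0,1)$, with its maximum at $z=S(x)$. It therefore suffices to find $N$ strict local maxima of $\varphi(x)=F(x,S(x))$ near $5/2$. We have

$$\varphi'(x)=\sum_l\frac{v_l}{x-t_l}-S(x).$$

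Choose $2<x_1<\dots<x_{2N}$ close to $5/2$, and put $\omega(t)=\prod_i(t-x_i)$. This polynomial is positive on $[-2,2]$. Gauss quadrature [10, §3.4] gives nodes $t_1,\dots,t_N\in(-2,2)$ and weights $c_l>0$ such that $\int f\,d\sigma/\omega=\sum_lc_lf(t_l)$ for all polynomials $f$ of degree less than $2N$.

Set $v_l=c_l\,\omega(t_l)$ and $q(t)=\prod_l(t-t_l)$, and apply the quadrature rule to the polynomial

$$f(t)=\frac{q(x)^2\omega(t)-\omega(x)q(t)^2}{x-t}.$$

The result is

$$\varphi'(x)=-\frac{\omega(x)}{q(x)^2}\int\frac{q(t)^2\,d\sigma(t)}{\omega(t)(x-t)}\qquad(x>2).$$

The integral is positive. Hence $\varphi'$ changes sign from positive to negative at each of $x_2,x_4,\dots,x_{2N}$. $\square$

*Proof of Theorem 1.* Put $\gamma=1/(2r)$. By Lemma 4, we can choose $F$ so that $F(\frac52+\gamma\xi,\frac12-\gamma\xi')$ has $N$ strict local maxima with $|\xi|,|\xi'|<1/r$. The same is then true of

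$$\psi(\xi,\xi',\zeta)=F\left(\tfrac52+\gamma\xi,\tfrac12-\gamma\xi'\right)-\tfrac12\big(\zeta-\gamma(\xi+\xi')\big)^2.$$

Put $\tau_l=\gamma/(\frac52-t_l)\in(0,2\gamma)$. Expanding and dropping a constant, we find

$$\psi=\gamma\zeta(\xi+\xi')-\frac{\zeta^2}2+\left[-\frac{\gamma^2\xi^2}2-\frac{\gamma\xi}2+\sum_lv_l\log(1+\tau_l\xi)\right]+\Big[2\gamma\xi'+\log(1-2\gamma\xi')\Big]. \tag{4}$$

We will obtain sums of copies of $\psi$ as limits of the functions $\Phi$ of Lemma 3.

Let $f_0,\dots,f_k$ be an orthonormal basis of $\mathbb R^r$ with $f_0=\mathbf 1/\sqrt r$. For $\xi\in\mathbb R^k$, write $[\xi]=f_0+\sum_c\xi_cf_c$. Then $[\xi]\cdot[\eta]=1+\xi\cdot\eta$, and $[\xi]$ is positive whenever all $|\xi_c|\le1/r$.

For small $\delta>0$, take as both the old rows and the old columns the $k(N+3)$ positive vectors

$$f_0+\tau f_c,\qquad1\le c\le k,\qquad\tau\in\{\delta,-\delta,-2\gamma,\tau_1,\dots,\tau_N\}.$$

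We call $\tau$ the *type* of such a vector. The cone generated by these vectors has $f_0$ in its interior, so we may take $\bar a=\bar b=f_0$.

A *group* consists of two new rows $[\xi],[\xi']$ and one new column $[\delta\zeta]$, where $\xi,\xi',\zeta\in\mathbb R^k$. Its weights are as follows.

- The row $[\xi]$ has weight $v_l$ in each old column of type $\tau_l$, and weight $\frac{\gamma^2}{2\delta^2}\mp\frac{\gamma}{4\delta}$ in each old column of type $\pm\delta$.
- The row $[\xi']$ has weight $1$ in each old column of type $-2\gamma$, and weight $2\gamma/\delta$ in each old column of type $\delta$.
- The column $[\delta\zeta]$ has weight $1/(2\delta^4)$ in each old row of type $\pm\delta$, and weight $\gamma/\delta$ in each of the two new rows of its group.

These weights are positive for small $\delta$, and all other weights involving the group are zero. Its contribution to $\Phi$ is

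$$\begin{aligned}
&\frac\gamma\delta\log(1+\delta\,\xi\cdot\zeta)+\frac\gamma\delta\log(1+\delta\,\xi'\cdot\zeta)+\sum_c\frac{\log(1-\delta^4\zeta_c^2)}{2\delta^4}\\
&\quad+\sum_c\left[\frac{\gamma^2}{2\delta^2}\log(1-\delta^2\xi_c^2)-\frac\gamma{4\delta}\log\frac{1+\delta\xi_c}{1-\delta\xi_c}+\sum_lv_l\log(1+\tau_l\xi_c)\right]\\
&\quad+\sum_c\left[\frac{2\gamma}\delta\log(1+\delta\xi'_c)+\log(1-2\gamma\xi'_c)\right].
\end{aligned}$$

By (4), this tends to $\sum_{c=1}^k\psi(\xi_c,\xi'_c,\zeta_c)$ as $\delta\to0$. The convergence is uniform on compact subsets of the region where all $|\xi_c|,|\xi'_c|<1/r$. On any such compact set, the vector $[\delta\zeta]$ is positive for small $\delta$. By Lemma 1(1) and (2), the contribution of a group has $N^k$ peaks once $\delta$ is small. Fix such a $\delta$.

Use $g$ groups of this kind, and $h$ groups with the roles of rows and columns exchanged. This takes $2g+h$ new rows and $g+2h$ new columns. Give each remaining new row or column $[\xi]$ weight $1$ against the old vectors of type $\pm\delta$, and weight zero elsewhere. It contributes $\sum_c\log(1-\delta^2\xi_c^2)$, which has a strict maximum at $0$.

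All these contributions involve disjoint sets of variables, so $\Phi$ has $N^{k(g+h)}$ peaks. Lemma 3 gives $\nu(r,m,n)\ge N^{k(g+h)}$, and Lemma 2 finishes the proof. $\square$

Finally, we need a way to raise the rank.

**Lemma 5.** $\nu(r+1,m+1,n+1)\ge\nu(r,m,n)$.

*Proof.* Take $U$ as in Lemma 2. For $Q\in\mathcal O$, $x\in\mathbb R^m_{\ge0}$, $y\in\mathbb R^n_{\ge0}$ and $z>0$, put

$$P=\begin{pmatrix}Q+xy^T/z&x\\y^T&z\end{pmatrix},\qquad U_\varepsilon=\begin{pmatrix}U&\varepsilon\mathbf 1\\ \varepsilon\mathbf 1^T&1\end{pmatrix}.$$

The function $\ell_{U_0}(P)$ extends continuously to this whole parameter set. Locally uniformly in $Q$ and $z$,

$$\ell_{U_0}(P)=\ell_U(Q)+\log z-z-x_+-y_++O(x_+y_+).$$

So each strict local maximum $Q^*\in\mathcal O$ of $\ell_U$ gives a strict local maximum at $(Q,x,y,z)=(Q^*,0,0,1)$. Passing from $U_0$ to $U_\varepsilon$ adds $\varepsilon(\sum_i\log x_i+\sum_j\log y_j)$. By Lemma 1(4), we obtain $\nu(r,m,n)$ peaks in the region where $x$ and $y$ are positive. That region parametrizes an open subset of the manifold of matrices of rank $r+1$, consisting of positive matrices of nonnegative rank $r+1$. $\square$

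*Proof of Corollary 1.* The upper bounds follow from Proposition 1 and Lemma 2. In part (2) we also use $\log(m/r)\ge\alpha$.

For the lower bound in (1), put

$$N=\left\lfloor\frac{m/k}{\log(m/k)}\right\rfloor,\qquad m'=m-k(N+3),\qquad n'=\min\big(n-k(N+3),\,2m'\big).$$

Then $m'\sim m$, $n'\sim n$ and $m'\le n'\le2m'$. Take $g=\lfloor(2m'-n')/3\rfloor$ and $h=\lfloor(2n'-m')/3\rfloor$. These satisfy the hypotheses of Theorem 1, and we have $g+h\sim(m+n)/3$ and $\log N\sim\log(m/k)$.

For (2), suppose first that $m/k$ exceeds a sufficiently large absolute constant $C$. The parameters just chosen for an $m\times m$ table also satisfy Theorem 1 for an $m\times n$ table, and they give the required bound.

Now suppose that $m/k\le C$. Put $k'=\min(k,\lfloor\alpha m/8\rfloor)$, which is at least a constant times $m$. Since $(m-k+k')-5k'\ge\alpha m/2$, the proof of Theorem 1 applies in rank $k'+1$ and size $(m-k+k')\times(n-k+k')$, with $N=2$ and $g=h=\lfloor\alpha m/6\rfloor$. Applying Lemma 5 a total of $k-k'$ times gives

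$$\log\nu(r,m,n)\ge2k'\lfloor\alpha m/6\rfloor\log2=\Omega(m^2).$$

This suffices, because $rm\log(m/r)\le m^2$. $\square$

## 4. Fixing the Number of Rows

When $m$ is fixed, the bound of Theorem 1 does not grow with $n$. A different border handles this case.

**Theorem 2.** *Let $d=(r-1)(m-r)$. Some $m\times n$ table of positive integers has at least $\lceil(n-r+1)/d\rceil^{\,d}$ strict local maxima of nonnegative rank $r$.*

*Proof.* In Lemma 3, take the standard basis $e_0,\dots,e_k$ of $\mathbb R^r$ as both the old rows and the old columns. Put $\bar a=\mathbf 1$ and $\bar b=(1,\kappa,\dots,\kappa)$, with $\kappa>0$ small. There are $m-r$ new rows. Distribute the $n-r$ new columns as evenly as possible among the $d$ pairs $(i,c)$, where $i$ is a new row and $1\le c\le k$.

Suppose that the pair $(i,c)$ receives $N\ge0$ columns, and put $\theta_j=j/(N+1)$. For $1\le j\le N$, give the $j$th of these columns weight $s_j=2\theta_j/(N+1)$ in the new row $i$, and weight $w_j=2(1-\theta_j)/(N+1)$ in the old row $e_c$. Give each new row the weight in the old column $e_0$ that brings its total weight to $\beta/\kappa$, where $\beta\in(0,1)$ is chosen below. This weight is positive for small $\kappa$. All other weights are zero.

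For now we work on the closed simplices. Write a new row as $(1,z)/(1+\kappa z_+)$, and restrict it to the relatively open set where $z\in[0,1)^k$. This row and its columns contribute to $\Phi$ the sum

$$-\frac\beta\kappa\log(1+\kappa z_+)+\sum_{c,j}\Big(s_j\log\big((1,z)\cdot y^{c,j}\big)+w_j\log y^{c,j}_c\Big), \tag{5}$$

where $y^{c,j}$ is the $j$th column of the pair $(i,c)$, and $s_j,w_j$ are its weights. As $\kappa\to0$, the first term tends uniformly to $-\beta z_+$. By Lemma 1(2), it suffices to find peaks with that term replaced by its limit.

We first maximize over a single column $y=y^{c,j}$. Every coordinate of $z$ is less than $1$, so the optimum has the form $y=(1-\tau)e_0+\tau e_c$. Maximizing $s_j\log(1-\tau(1-z_c))+w_j\log\tau$ gives

$$\tau=\min\left(1,\frac{1-\theta_j}{1-z_c}\right).$$

The maximum value depends only on $z_c$. It is continuous on $[0,1)$, with derivative $\min\big(w_j/(1-z_c),\,s_j/z_c\big)$ on $(0,1)$. Maximizing over all the columns therefore leaves a function $\sum_c\varphi_c(z_c)$, where

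$$\varphi_c'(t)=\frac{I(t)}{t(1-t)}-\beta,\qquad I(t)=\frac2{N+1}\sum_{j=1}^N\min\big((1-\theta_j)t,\ \theta_j(1-t)\big).$$

The function $I$ is piecewise linear and vanishes at $0$ and $1$, and its slope drops by $2/(N+1)$ at each of $\theta_1,\dots,\theta_N$. It is thus the piecewise linear interpolant of $t(1-t)$ at $\theta_0,\dots,\theta_{N+1}$. In particular, $\varphi_c'(\theta_j)=1-\beta>0$ for $1\le j\le N$.

At the midpoints $\theta_j^*=(\theta_j+\theta_{j+1})/2$, the interpolant lies strictly below $t(1-t)$. Choose $\beta$ so close to $1$ that $\varphi_c'(\theta_j^*)<0$ for $0\le j\le N$, for every pair $(i,c)$. Then the $N+1$ intervals $[\theta_j,\theta_j^*]$ are disjoint peaks of $\varphi_c$. For $j=0$ this uses the fact that $0$ is not a boundary point of $[0,\theta_0^*]$ relative to $[0,1)$.

A product of such intervals, multiplied by the full closed simplices of the columns, is a peak of (5) for small $\kappa$. Different new rows involve disjoint variables. So $\Phi$ has at least

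$$\big(\lfloor(n-r)/d\rfloor+1\big)^d=\lceil(n-r+1)/d\rceil^{\,d}$$

peaks on the product of the closed simplices.

Now add a small $\varepsilon>0$ to every weight $v_{il}$ and $w_{lj}$ of Lemma 3. This adds to $\Phi$ the sum of the logarithms of all the coordinates, multiplied by $\varepsilon$. By Lemma 1(4), the new function has the same number of peaks inside the open simplices. Lemmas 3 and 2 complete the proof. $\square$

We expect the exponent $d$ to be sharp for fixed $r$ and $m$. The column space of a critical point contains the vector of row sums of $U$, so it ranges over a Grassmannian of dimension $d$, and the problem is concave once the column space is fixed. We have not proved a matching upper bound. For square tables, we have not determined the best constant between $1/3$ and $1$ in Corollary 1(1), nor the order of $\log\mu$ when $r=n-o(n)$. Our tables arise from limiting arguments, and we give no bound on their entries.
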